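\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Stability and Network Privacy of Noisy Diffusion Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a decentralized network sees few of the messages, which should strengthen differential privacy. Recent work computes this gain for noisy gossip averaging. For noisy decentralized gradient descent the question has remained open, because the gradients are evaluated at models that the observer does not see. This work answers it by a stability argument. For smooth convex losses on any graph, we bound the privacy loss by the value of a nonnegative least-squares problem. At the standard step-size, this value gives the true growth rate within a factor of two. For vanishing step-sizes, the same problem without its sign constraint gives the exact limit. The two values can differ by a factor proportional to the number of agents, so the accounting developed for averaging is not valid for learning in general. Finally, we show that independent noise and one message per agent per iteration suffice to reach the optimal excess risk of a trusted curator, with privacy between every pair of agents.
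\end{abstract}

\section{Introduction}

Decentralized learning lets agents train a common model while their data stay local \cite{sayed}. The models they exchange still carry information about those data, and \emph{differential privacy} (DP) is the standard way to limit this leakage \cite{dwork}. If all messages are treated as public, each of the $K$ agents needs $K$ times the noise variance that would suffice with a trusted aggregator.

\emph{Network DP} seeks to recover this factor by protecting only what a curious participant receives \cite{cb,muffliato}. Gains are known for methods in which a single token visits one agent at a time \cite{cb,walks,li}, and for methods that run a full averaging protocol after each gradient step, where the trusted rate is approached on average over agents \cite{muffliato}. The trusted rate can also be reached with correlated noise generated from shared secrets \cite{decor}.

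The basic method is less well understood. In it, all agents take one gradient step with independent noise and then average once with their neighbors. Bellet et al.\ \cite{mf} express the observer's view as a linear function of gradients and noise. Koskela and Kulkarni \cite{kk} analyze this linear system sharply and give a spectral condition under which it matches a trusted aggregator. As they point out, the guarantee covers inputs that depend on the data and on the observer's view, whereas gradients also depend on hidden models. They therefore state their learning result at a noise level whose privacy is not established. We know of no earlier bound for general graphs that accounts for this dependence and improves on treating all messages as public.

Our route comes from generalization theory. Hosseini, Cao and Sayed \cite{hcs}, building on \cite{hardt,xiao,lebars}, bound the generalization gap of adversarial diffusion training by comparing two runs. Each adaptation step enlarges their distance by at most an additive term, and the doubly stochastic combination step only redistributes it. We let the privacy noise \emph{absorb} this distance as it spreads, before it reaches a visible message. For a single sequence of iterates, such absorption is the principle of amplification by iteration \cite{fmtt,bok}. Over a network, one can also choose which agents absorb it. The contributions are:

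\begin{enumerate}
\item We bound the network privacy loss for smooth convex losses, on every graph and against every set of observers. At the standard step-size, we prove a lower bound within a factor of two for each graph and each set of observers (Theorem~\ref{thm:fixed}).
\item We find the exact limiting privacy for vanishing step-sizes, without convexity (Theorem~\ref{thm:small}). In the single-node observation model of \cite{kk}, it equals the trusted value on every graph, with no spectral condition beyond mixing. For a fixed step-size, in contrast, linear accounting can understate the loss by a factor $\Omega(K)$ (Section~\ref{sec:star}).
\item We give a public one-peer schedule that protects every agent from every coalition, with the best possible dependence on the coalition size (Theorem~\ref{thm:peer}). Against single curious agents, it gives every agent the optimal excess risk of central DP, with no extra logarithmic factor (Theorem~\ref{thm:risk}).
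\end{enumerate}

\section{Problem Setting}

There are $K\ge2$ agents, and agent $k$ holds a differentiable local risk $J_k:\mathbb{R}^M\to\mathbb{R}$. At iteration $n$ they use a public doubly stochastic matrix $A_n=[a_{\ell k}(n)]$, where $a_{\ell k}(n)>0$ means that $\ell$ sends to $k$. From $w_{k,0}=0$, they run the noisy adapt-then-combine recursion
\begin{align}
\phi_{k,n}&=w_{k,n-1}-\mu\big(\nabla J_k(w_{k,n-1})+\xi_{k,n}\big),\label{eq:adapt}\\
w_{k,n}&=\sum_{\ell}a_{\ell k}(n)\,\phi_{\ell,n},\label{eq:combine}
\end{align}
for $n=1,\dots,T$, with independent $\xi_{k,n}\sim\mathcal{N}(0,\sigma^2I_M)$. Dropping the agent index stacks a variable over the network. Vector norms are Euclidean, vector inequalities are entrywise, and $e_j$ is the $j$-th basis vector of $\mathbb{R}^K$.

Two collections of risks $J,J'$ are \emph{adjacent at $j$} if $J_k=J_k'$ for $k\ne j$ and
\begin{equation}
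\sup_w\|\nabla J_j(w)-\nabla J_j'(w)\|\le\Delta.
\end{equation}
If $J_j$ averages $N$ losses that are $L$-Lipschitz, replacing one sample gives $\Delta=2L/N$, and replacing all of them gives $\Delta=2L$.

At iteration $n$, the observer reads the messages of a set $\V_n$ of \emph{visible} agents. Its view is
\begin{equation}
Y_J(\xi)\triangleq(\phi_{k,n}:\ k\in\V_n,\ n\le T).
\end{equation}
For an honest-but-curious coalition, $\V_n$ consists of its members and the agents that send to them at iteration $n$. The members' own models and noise are then functions of this view and of their own risks, so they are accounted for. The main model of \cite{kk} has one visible agent.

We measure privacy against the Gaussian profile
\begin{equation}
\delta_\gamma(\varepsilon)\triangleq\sup_E\big\{\mathcal{N}(\gamma,1)(E)-e^\varepsilon\mathcal{N}(0,1)(E)\big\},
\end{equation}
which is continuous and strictly increasing in $\gamma\ge0$.

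\begin{definition}[\textbf{Network privacy} \cite{cb,muffliato,drs}]
Fix an agent $j$ and a class of risks. Let
\begin{equation}
\delta_T^\star(\varepsilon)\triangleq\sup_{J,J'}\sup_E\big\{\Pb(Y_J\in E)-e^\varepsilon\Pb(Y_{J'}\in E)\big\},
\end{equation}
where $J,J'$ range over pairs in the class that are adjacent at $j$. The view is $(\varepsilon,\delta)$-DP for $j$ if $\delta^\star_T(\varepsilon)\le\delta$. It is $\gamma$-Gaussian DP ($\gamma$-GDP) for $j$ if $\delta_T^\star(\varepsilon)\le\delta_\gamma(\varepsilon)$ for all $\varepsilon\ge0$.
\end{definition}

\noindent We call $\gamma^2$ the privacy loss. With all messages public, composition gives $\gamma^2=T\Delta^2/\sigma^2$. A trusted aggregator that releases only the averaged noisy gradients achieves $\gamma^2=T\Delta^2/(K\sigma^2)$. Our task is to place \eqref{eq:adapt}--\eqref{eq:combine} between these two values.

\section{Stability Analysis}

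The analysis has three stages: (i) control the expansion of the adaptation step, (ii) convert a bound on the distance between two runs into privacy, and (iii) optimize this conversion and use the optimality conditions to build a matching attack. Proofs are in the appendices.

\begin{assumption}[\textbf{Smooth convex risks}]\label{as:convex}
Each local risk is convex with $\beta$-Lipschitz gradient, and $\mu\beta\le2$.
\end{assumption}

\noindent Write $G_k(w)=w-\mu\nabla J_k(w)$, and define $G_k'$ from $J_k'$ in the same way. Both maps are non-expansive under Assumption~\ref{as:convex} \cite{hardt}. The triangle inequality gives the following counterpart of \cite[Lemma 4]{hcs}.

\begin{lemma}[\textbf{Approximate non-expansiveness}]\label{lem:nonexp}
Under Assumption~\ref{as:convex}, if $J,J'$ are adjacent at $j$, then for all $k,w,w'$,
\begin{equation}
\|G_k'(w')-G_k(w)\|\le\|w'-w\|+\mu\Delta\,\one\{k=j\}.
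\end{equation}
\end{lemma}

\noindent To pass to privacy, we reproduce the view under $J$ by a run under $J'$ with slightly altered noise.

\begin{lemma}[\textbf{Privacy via a change of noise}]\label{lem:noise}
Let $v_n$ be measurable functions of $\xi_1,\dots,\xi_{n-1}$ such that $Y_J(\xi)=Y_{J'}(\xi+v)$. Let $\alpha_n$ be constants such that, with probability at least $1-\eta$, $\|v_n\|\le\alpha_n$ for all $n$. Then, for all $E$ and $\varepsilon\ge0$,
\begin{equation}
\Pb(Y_J\in E)\le e^\varepsilon\Pb(Y_{J'}\in E)+\delta_\gamma(\varepsilon)+\eta,\qquad \gamma^2=\frac1{\sigma^2}\sum_{n=1}^T\alpha_n^2.
\end{equation}
\end{lemma}

\begin{lemma}[\textbf{Privacy via stability}]\label{lem:flow}
Let Assumption~\ref{as:convex} hold. Let $z_0=0$, and let $z_n,u_n\in\mathbb{R}^K$ be deterministic nonnegative vectors with
\begin{equation}\label{eq:flow}
z_n+u_n\ge e_j+A_{n-1}^\top z_{n-1},\qquad z_{k,n}=0\ \text{ for }k\in\V_n.
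\end{equation}
Then the view is $\gamma$-GDP for $j$ with $\gamma^2=(\Delta^2/\sigma^2)\sum_{n=1}^T\|u_n\|^2$.
\end{lemma}

\noindent Here $\mu\Delta z_{k,n}$ bounds the distance between the two runs at agent $k$, and $u_{k,n}$ is the amount absorbed by that agent's noise. With $u=0$ and no visible agents, \eqref{eq:flow} is the recursion behind the generalization bounds of \cite{lebars,hcs}. Absorption has a quadratic cost, so it pays to share it among many agents.

\begin{assumption}[\textbf{Fixed network}]\label{as:fixed}
$A_n=A$ and $\V_n=\V\neq\emptyset$ for all $n$, and $\rho\triangleq\|A-\frac1K\one\one^\top\|_2<1$.
\end{assumption}

\noindent The condition $\rho<1$ holds for every strongly connected graph with positive self-weights. The stationary form of \eqref{eq:flow} leads to two least-squares problems.

\begin{definition}[\textbf{Leakage coefficients}]
With $z_\V$ denoting the restriction of $z\in\mathbb{R}^K$ to $\V$,
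\begin{equation}\label{eq:cb}
c_j\triangleq\min_{z\ge0,\ z_\V=0}\|e_j+(A^\top-I)z\|^2,\qquad
b_j\triangleq\min_{z_\V=0}\|e_j+(A^\top-I)z\|^2.
\end{equation}
\end{definition}

\noindent The relation $u=e_j+(A^\top-I)z$ is familiar from stopping rules for random walks, where $z$ counts expected exits and $u$ is the stopping distribution \cite{lw}. The entries of $u$ always sum to one. If $j$ is $t$ hops from $\V$, then $z=\sum_{i<t}(A^\top)^ie_j$ is feasible and gives $u=(A^\top)^te_j$. Since $z=0$ is also feasible,
\begin{equation}
1/K\le b_j\le c_j\le\min\{1,\ 1/K+\rho^{2t}\}.
\end{equation}
Our lower bounds use quadratic risks. Let $w^{(1)}$ be the first coordinate of $w$.

\begin{lemma}[\textbf{A linear attack}]\label{lem:attack}
Let Assumption~\ref{as:fixed} hold. Let $g\in[0,1]^K$ and $\Gamma=\operatorname{diag}(g)$, and let $h\neq0$ satisfy $h_k=(A\Gamma h)_k$ for all $k\notin\V$. Consider the adjacent pair
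\begin{equation}\label{eq:quad}
J_k^\pm(w)=\frac{1-g_k}{2\mu}\|w\|^2\mp\frac\Delta2\,w^{(1)}\one\{k=j\}.
\end{equation}
Some linear function of the view is Gaussian with the same variance under $J^+$ and $J^-$, and its two means are
\begin{equation}
\frac{\Delta\sqrt T}{\sigma}\left(\frac{|h_j|}{\|h\|}+o(1)\right)
\end{equation}
standard deviations apart as $T\to\infty$. The $o(1)$ term does not depend on $\mu$, $\sigma$ or $\Delta$.
\end{lemma}

\begin{theorem}[\textbf{Network privacy on a fixed graph}]\label{thm:fixed}
Under Assumptions~\ref{as:convex} and \ref{as:fixed}, let $\gamma_T$ be the smallest $\gamma$ for which the view is $\gamma$-GDP for $j$. Then, for every $T$,
\begin{equation}
\gamma_T^2\le c_j\,\frac{T\Delta^2}{\sigma^2}.
\end{equation}
If in addition $\mu\beta\ge1$, then, as $T\to\infty$,
\begin{equation}
\gamma_T^2\ge\Big(\frac{c_j}{2}-o(1)\Big)\frac{T\Delta^2}{\sigma^2}.
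\end{equation}
\end{theorem}

\noindent One convex program in at most $K$ variables thus certifies privacy for all horizons and dimensions. At the usual step-size $\mu=1/\beta$, no analysis can improve the resulting rate by more than a factor of two, on any graph. When the step-size vanishes, the sign constraint disappears.

\begin{theorem}[\textbf{Exact privacy for vanishing step-sizes}]\label{thm:small}
Let Assumption~\ref{as:fixed} hold. Consider all local risks, convex or not, whose gradients are $\beta$-Lipschitz and bounded in norm by $L\ge\Delta/2$. Let $T\to\infty$ with $\sigma^2=\sigma_0^2T$ and $\mu\sqrt{T\ln T}\to0$, the other parameters being fixed. Then, for every $\varepsilon\ge0$,
\begin{equation}
\delta_T^\star(\varepsilon)\to\delta_\gamma(\varepsilon),\qquad\gamma^2=b_j\,\Delta^2/\sigma_0^2.
\end{equation}
Moreover $\sum_{j=1}^Kb_j=|\V|$. In particular, $b_j=1/K$ for all $j$ when $|\V|=1$.
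\end{theorem}

\noindent The value $1/K$ is that of the symbol of \cite{kk} at frequency zero. Their condition requires the symbol to stay below $1/K$ at all frequencies. It is not needed here, because smooth gradients vary slowly along the run.

A participating agent, however, sees all of its neighbors, and $c_j=1$ whenever $j\in\V$. To protect every pair of agents over the whole range $\mu\beta\le2$, we vary the graph, an idea also explored in \cite{muffliato}. Label the agents by $\mathbb{Z}_K$, draw independent uniform shifts $s_n\in\mathbb{Z}_K$, publish them, and use
\begin{equation}\label{eq:peer}
w_{k,n}=\tfrac12(\phi_{k,n}+\phi_{k-s_n,n}).
\end{equation}
This is a randomized version of one-peer averaging \cite{ying}. Set $H=\lceil\log_2K\rceil$ and $T_0=3KH^2(H+1)\ln(2K)$.

\begin{theorem}[\textbf{The trusted rate for every pair}]\label{thm:peer}
Let Assumption~\ref{as:convex} hold and let $T\ge T_0$. With probability at least $1/2$, the shifts satisfy the data-independent condition \eqref{eq:admissible}, in which case we call them admissible. For admissible shifts, the view of every coalition of $q$ agents is $\gamma$-GDP for every agent outside it, with
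\begin{equation}
\gamma^2=202\,\frac qK\,\frac{T\Delta^2}{\sigma^2}.
\end{equation}
\end{theorem}

\noindent Admissibility can be checked before training, so the guarantee has no failure probability. The order $q/K$ is the best possible for \eqref{eq:peer} when $\mu\beta\ge1$. Indeed, with $g_j=0$ in \eqref{eq:quad}, each message of $j$ is an independent Gaussian observation with separation $\Delta/\sigma$. If $T'$ shifts are nonzero, the $q$ most frequent recipients collect at least $qT'/(K-1)$ of these messages.

\section{Privacy-Utility Trade-off}

Suppose that agent $k$ holds $N$ independent samples from $\mathcal{D}_k$, independently of the other agents. For a loss $Q(w;x)$ that is convex and $L$-Lipschitz in $w$, with $\beta$-Lipschitz gradient, let
\begin{equation}
J_k(w)=\frac1N\sum_{i=1}^NQ(w;x_{k,i}),\qquad R(w)=\frac1K\sum_{k=1}^K\E_{x\sim\mathcal{D}_k}Q(w;x).
\end{equation}
We protect single samples, so $\Delta=2L/N$. Agent $k$ outputs its own time average $F_k=\frac1T\sum_{n=0}^{T-1}w_{k,n}$. Given $\gamma,D>0$ and $q\ge1$, choose
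\begin{equation}\label{eq:tuning}
r^2=\frac1{KN}+\frac{qM}{\gamma^2K^2N^2},\qquad \mu=\frac{D}{LrT},\qquad\sigma^2=\frac{202\,qT\Delta^2}{K\gamma^2}.
\end{equation}

\begin{theorem}[\textbf{Optimal excess risk}]\label{thm:risk}
In both cases below, every agent $k$ and every fixed $w^\star$ with $\|w^\star\|\le D$ satisfy, with a universal constant,
\begin{equation}\label{eq:rate}
\E R(F_k)-R(w^\star)\le O\left(LD\Big(\frac1{\sqrt{KN}}+\frac{\sqrt{qM}}{\gamma KN}\Big)\right).
\end{equation}
\begin{enumerate}
\item[(a)] The agents use \eqref{eq:peer}, redrawing the shifts until they are admissible, and $T\ge\max\{T_0,K/r^2,\beta D/(Lr)\}$. The view of any coalition of at most $q$ agents is then $\gamma$-GDP for all other agents.
\item[(b)] Assumption~\ref{as:fixed} holds with $|\V|=1$, $q=1$, $\varepsilon\geq0$ is given, and $T$ is sufficiently large. The view is then $(\varepsilon,\delta_\gamma(\varepsilon))$-DP for all agents.
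\end{enumerate}
\end{theorem}

\noindent For $\varepsilon\le1$, taking $\gamma$ of order $\varepsilon/\sqrt{\ln(1/\delta)}$ gives $(\varepsilon,\delta)$-DP. With $q=1$, \eqref{eq:rate} is then the optimal rate of a trusted curator holding all $KN$ samples \cite{bftt}. Calibrating the noise as if all messages were public would multiply its second term by $\sqrt K$.

Smoothness affects only the number of iterations. A nonsmooth Lipschitz convex loss, such as the adversarial loss of \cite{hcs}, can therefore be replaced by its Moreau envelope with $\beta=L/(Dr)$, as in \cite{bftt}. This changes the loss by at most $LDr/2$.

\section{A Worked Example}\label{sec:star}

The following example shows that the dependence of gradients on hidden models cannot be ignored. Take a star with $K\ge3$ agents and hub $o$. Use the Metropolis weights: $a_{ok}=a_{ko}=1/K$ for all $k$, and $a_{kk}=1-1/K$ at the leaves. Let $\V=\{o\}$ and let $j$ be a leaf.

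Suppose first that the gradients are replaced by inputs fixed in advance, as in linear accounting. The hub's message and the sum of the leaves' messages obey a closed recursion. The view therefore depends on the leaves only through the sum of their noisy inputs, and
\begin{equation}\label{eq:linear}
\gamma^2\le\frac{1}{K-1}\,\frac{T\Delta^2}{\sigma^2}.
\end{equation}

Now use the risks \eqref{eq:quad} with $g_o=g_j=1-1/K$, and $g_k=1-K^{-1/2}$ at the other leaves. They are strongly convex, and $\mu\beta=K^{-1/2}$. The condition of Lemma~\ref{lem:attack} is solved by $h_o=1$ and
\begin{equation}
h_k=\frac{g_o}{1+(K-1)(1-g_k)},\qquad k\ne o.
\end{equation}
Thus $h_j=(K-1)/(2K-1)\ge2/5$, while $h_k\le K^{-1/2}$ at the other leaves. Hence $h_j^2/\|h\|^2\ge h_j^2/(2+h_j^2)>1/14$. For all large $T$, any valid GDP parameter satisfies
\begin{equation}
\gamma^2\ge\frac1{14}\,\frac{T\Delta^2}{\sigma^2},
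\end{equation}
which is $(K-1)/14$ times the bound \eqref{eq:linear}. The other leaves damp their own noise by their gradient steps before much of it reaches the hub, so it no longer hides agent $j$. The same gap holds against a curious leaf, with $K-2$ in place of $K-1$ in \eqref{eq:linear}. Theorem~\ref{thm:fixed} gives the correct order, since $z=(K/2)e_j$ shows that $c_j\le1/2$.

\section{Conclusion}

We used a stability argument to determine the network privacy of noisy diffusion training on any mixing graph, within a factor of two at the standard step-size and exactly in the limit of vanishing step-sizes. Accounting that ignores hidden models can be wrong by a factor proportional to the network size. Nevertheless, plain one-peer diffusion attains the optimal excess risk of central DP. For $\mu\beta<1$, Theorem~\ref{thm:fixed} remains valid but need not be tight, and we have not determined the transition between $c_j$ and $b_j$. We have also not optimized the number of iterations in Theorem~\ref{thm:risk}.

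\appendix

\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We use the adaptive composition theorem of \cite{drs} in the following form. Suppose that, given any common history, the $n$-th terms of two random sequences are Gaussian with covariance $\sigma^2I$ and means at most $\alpha_n$ apart. Then their laws $P,P'$ satisfy $P(E)\le e^\varepsilon P'(E)+\delta_\gamma(\varepsilon)$ with $\gamma^2=\sum_n\alpha_n^2/\sigma^2$.

Let $\hat v_n$ be the projection of $v_n$ onto the ball of radius $\alpha_n$, and let $\zeta_n=\xi_n+\hat v_n$. The variables $\xi_1,\dots,\xi_{n-1}$ can be recovered recursively from $\zeta_1,\dots,\zeta_{n-1}$. Given the latter, $\zeta_n$ therefore has law $\mathcal{N}(\hat v_n,\sigma^2I)$, and the theorem applies to $\zeta$ and $\xi$. Since $\zeta=\xi+v$ with probability at least $1-\eta$,
\[
\Pb(Y_J(\xi)\in E)\le\Pb(Y_{J'}(\zeta)\in E)+\eta\le e^\varepsilon\Pb(Y_{J'}(\xi)\in E)+\delta_\gamma(\varepsilon)+\eta.\qedhere
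\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Let $(w,\phi)$ be the run under $J$ with noise $\xi$. We construct $v$, and the run $(w',\phi')$ under $J'$ with noise $\xi+v$, so that
\begin{equation}\label{eq:invariant}
\|\phi'_{k,n}-\phi_{k,n}\|\le\mu\Delta z_{k,n}\qquad\text{for all }k,n.
\end{equation}
If \eqref{eq:invariant} holds at time $n-1$, then \eqref{eq:combine} gives $\|w'_{k,n-1}-w_{k,n-1}\|\le\mu\Delta(A_{n-1}^\top z_{n-1})_k$. For $n=1$, both sides of this inequality are zero. Put $d_{k,n}=G_k'(w'_{k,n-1})-G_k(w_{k,n-1})$. Lemma~\ref{lem:nonexp} and \eqref{eq:flow} give $\|d_{k,n}\|\le\mu\Delta(z_{k,n}+u_{k,n})$. With $0/0=0$, set
\[
v_{k,n}=\frac{u_{k,n}}{z_{k,n}+u_{k,n}}\,\frac{d_{k,n}}\mu,
\qquad\text{so that}\qquad
\phi'_{k,n}-\phi_{k,n}=d_{k,n}-\mu v_{k,n}=\frac{z_{k,n}}{z_{k,n}+u_{k,n}}\,d_{k,n}.
\]
This proves \eqref{eq:invariant} at time $n$. The vector $v_n$ depends only on $\xi_1,\dots,\xi_{n-1}$ and satisfies $\|v_n\|\le\Delta\|u_n\|$. The two views coincide because $z_n$ vanishes on $\V_n$. Apply Lemma~\ref{lem:noise} with $\eta=0$.
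\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attack}]
Keep only the first coordinate of each model, so that $\phi_n\in\mathbb{R}^K$. With $\phi_0=0$,
\[
\phi_n=\Gamma A^\top\phi_{n-1}+\mu x_n,\qquad x_n=\pm\tfrac\Delta2e_j-\xi_n.
\]
The vector $f=h-A\Gamma h$ is supported on $\V$, and $h^\top\phi_n=(h-f)^\top\phi_{n-1}+\mu h^\top x_n$. Fix $o\in\V$ and let $y=h-(\one^\top h)e_o$. Summing over $n$ gives
\[
Z\triangleq(\one^\top h)\phi_{o,T}+\sum_{n<T}f^\top\phi_n
=\mu\sum_{n=1}^Th^\top x_n-y^\top\phi_T
=\mu\sum_{n=1}^T\big(h-(A\Gamma)^{T-n}y\big)^\top x_n.
\]
The statistic $Z$ is a linear function of the view.

The sequence $(A\Gamma)^ty$ decays geometrically. If $\Gamma=I$, this follows from $\one^\top y=0$ and $\rho<1$. Otherwise $0\le A\Gamma\le A$ and $A\Gamma\ne A$. Since $\rho<1$ makes $A$ irreducible, the Perron--Frobenius theorem shows that $A\Gamma$ has spectral radius below one. The two means of $Z$ therefore differ by $\mu\Delta(T|h_j|+O(1))$, and its variance is $\mu^2\sigma^2(T\|h\|^2+O(1))$. The $O(1)$ terms do not involve $\mu$, $\sigma$ or $\Delta$.
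\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}

The minimum defining $c_j$ is attained, since a finitely generated cone is closed. Let $z$ be a minimizer and $u=e_j+(A^\top-I)z$. The gradient of the objective is $2(A-I)u$, so optimality gives
\begin{equation}\label{eq:kkt}
(Au)_k\ge u_k\quad\text{for }k\notin\V,\qquad\text{with equality if }z_k>0.
\end{equation}

We claim that $u\ge0$. If $z_k=0$, then $u_k=(e_j+A^\top z)_k\ge0$. Suppose that the smallest entry $u_k$ is negative. Then $z_k>0$, so $u_k=\sum_\ell a_{k\ell}u_\ell$, and every $\ell$ with $a_{k\ell}>0$ also attains the minimum. By irreducibility, $u$ is a negative constant. This contradicts $\one^\top u=1$.

The constant sequences $z_n=z$ and $u_n=u$, for $n\ge1$, satisfy \eqref{eq:flow}. Lemma~\ref{lem:flow} gives the upper bound.

For the lower bound, \eqref{eq:kkt} gives $z^\top(A-I)u=0$, and hence $c_j=\|u\|^2=u_j$. Set $h_k=u_k$ for $k\in\V$ and $h_k=(Au)_k$ for $k\notin\V$, so that $h\ge u\ge0$. Let $g_k=u_k/h_k$, with $g_k=1$ if $h_k=0$. Then $\Gamma h=u$, so Lemma~\ref{lem:attack} applies. The risks \eqref{eq:quad} are convex with curvature at most $1/\mu\le\beta$. Finally,
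\[
h_j\ge u_j=c_j,\qquad\|h\|^2\le\|u\|^2+\|Au\|^2\le2c_j,
\]
so $h_j^2/\|h\|^2\ge c_j/2$. A function of a $\gamma$-GDP view is $\gamma$-GDP, so $\gamma_T$ is at least the separation in Lemma~\ref{lem:attack}.\qed

\section{Proof of Theorem~\ref{thm:small}}

\emph{The coefficient.} The kernel of $A^\top-I$ consists of the constant vectors. The subspace $\{(A^\top-I)z:z_\V=0\}$ thus has dimension $K-|\V|$. Its orthogonal complement is $\{h:(Ah)_k=h_k\text{ for }k\notin\V\}$. Let $\Pi$ be the orthogonal projector onto this complement. For a minimizer $z$ in the definition of $b_j$, the residual $u=e_j+(A^\top-I)z$ equals $\Pi e_j$. Hence $b_j=\|u\|^2=u_j=\Pi_{jj}$, and $\sum_jb_j=\operatorname{tr}\Pi=|\V|$. If $|\V|=1$, then $\Pi=\one\one^\top/K$.

\emph{Lower bound.} Apply Lemma~\ref{lem:attack} with $\Gamma=I$ and $h=u$. The risks are linear with gradients of norm at most $\Delta/2\le L$, and $|h_j|/\|h\|=\sqrt{b_j}$. Thus $\liminf_T\delta_T^\star(\varepsilon)\ge\delta_\gamma(\varepsilon)$.

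\emph{Upper bound.} Let $y=A^\top z$. Along the run under $J$, put $d_0=0$ and $d_n=\nabla J_j(w_{j,n-1})-\nabla J_j'(w_{j,n-1})$, so that $\|d_n\|\le\Delta$. Define
\[
\phi'_{k,n}=\phi_{k,n}+\mu z_kd_n,\qquad w'_{k,n}=w_{k,n}+\mu y_kd_n.
\]
Substitution into \eqref{eq:adapt}--\eqref{eq:combine} shows that this is the run under $J'$ with noise $\xi+v$, where
\[
v_{k,n}=u_kd_n+y_k(d_{n-1}-d_n)+\nabla J_k'(w_{k,n-1})-\nabla J_k'(w'_{k,n-1}).
\]
The views agree because $z_\V=0$. The vector $v_n$ depends only on earlier noise, and
\begin{equation}\label{eq:vsmall}
\|v_n\|\le\Delta\sqrt{b_j}+\|y\|\big(\|d_n-d_{n-1}\|+\mu\beta\Delta\big).
\end{equation}

Let $\bar w_n$ be the network average and $\tilde w_{k,n}=w_{k,n}-\bar w_n$. The definition of $\rho$ gives
\begin{equation}\label{eq:consensus}
\|\tilde w_n\|\le\rho\big(\|\tilde w_{n-1}\|+\mu\sqrt KL+\mu\|\xi_n\|\big).
\end{equation}
By Gaussian concentration and a union bound, with probability at least $1-1/T$,
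\[
L+\max_{k,n}\|\xi_{k,n}\|\le U\triangleq L+\sigma\big(\sqrt M+\sqrt{2\ln(KT^2)}\big).
\]
On this event, $\|\tilde w_n\|\le\mu\sqrt KU\rho/(1-\rho)$ and $\|\bar w_n-\bar w_{n-1}\|\le\mu U$. Hence $\|w_{j,n}-w_{j,n-1}\|\le2\mu\sqrt KU/(1-\rho)$. Since $\nabla J_j-\nabla J_j'$ is $2\beta$-Lipschitz, $\|d_n-d_{n-1}\|\le4\mu\beta\sqrt KU/(1-\rho)$ for $n\ge2$. Also $\|d_1-d_0\|\le\Delta$.

By \eqref{eq:vsmall}, the triangle inequality in $\mathbb{R}^T$ and Lemma~\ref{lem:noise}, we have $\delta^\star_T(\varepsilon)\le\delta_{\gamma'}(\varepsilon)+1/T$, where
\[
\gamma'=\frac{\Delta\sqrt{b_j}}{\sigma_0}+\frac{\|y\|}{\sigma_0}\left(\frac\Delta{\sqrt T}+\mu\beta\Delta+\frac{4\mu\beta\sqrt KU}{1-\rho}\right).
\]
Since $U=O(\sqrt{T\ln T})$, we have $\mu U\to0$ and $\gamma'\to\gamma$.\qed

\section{Proof of Theorem~\ref{thm:peer}}

We let each unit of distance spread for $H$ iterations and then absorb it, absorbing it earlier wherever it meets a visible agent. Fix $j$, and write $s_I=\sum_{t\in I}s_t$ for a set $I$ of times. For $0\le t<n$, define the probability vector
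\[
p_{n,t}(k)=2^{-t}\sum_{I\subseteq\{n-t,\dots,n-1\}}\one\{j+s_I=k\},
\]
and set $p_{n,t}=0$ for $t\ge n$. Then $p_{n,0}=e_j$ for $n\ge1$, and $p_{n,t}=A_{n-1}^\top p_{n-1,t-1}$ for $t\ge1$. Let $m_n=\sum_{t<H}p_{n,t}$ and, for $i\ne j$,
\[
X_n(i)=\|p_{n,H}\|^2+m_n(i)^2+m_n(i-s_n)^2.
\]
This quantity depends on $(i,j)$ only through $i-j$. The shifts are \emph{admissible} if
\begin{equation}\label{eq:admissible}
\sum_{n=1}^TX_n(i)\le\frac{101\,T}{K}\qquad\text{for all }i\ne j,
\end{equation}
a condition that is the same for every $j$.

\emph{Privacy.} A coalition $\mathcal{C}\not\ni j$ sees $\V_n=\mathcal{C}\cup(\mathcal{C}-s_n)$. Let $z_n$ equal $m_n$ outside $\V_n$ and zero on $\V_n$, and let $u_n=p_{n,H}+m_n-z_n$. Then
\[
z_n+u_n=e_j+A_{n-1}^\top m_{n-1}\ge e_j+A_{n-1}^\top z_{n-1},
\]
so \eqref{eq:flow} holds. Moreover,
\[
\|u_n\|^2\le2\|p_{n,H}\|^2+2\sum_{k\in\V_n}m_n(k)^2\le2\sum_{i\in\mathcal{C}}X_n(i).
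\]
Lemma~\ref{lem:flow} and \eqref{eq:admissible} give the stated value of $\gamma$.

\emph{The mean of $X_n(i)$.} For $I\ne I'$, the difference $s_I-s_{I'}$ is uniform on $\mathbb{Z}_K$. Hence $\E\|p_{n,t}\|^2\le2^{-t}+1/K$, and $\E\|p_{n,H}\|^2\le2/K$.

If $I,I'$ are also nonempty, then $s_I$ and $s_{I'}$ are independent and uniform, because one set contains a time missing from the other. The empty set does not contribute to $p_{n,t}(i)$, since $i\ne j$. For $t<H$ we have $2^t<K$, and therefore
\[
\E\,p_{n,t}(i)^2\le\frac{2^{-t}}K+\frac1{K^2}\le\frac{2^{1-t}}K.
\]
As $s_n$ is independent of $p_{n,t}$, the same bound holds for $\E\,p_{n,t}(i-s_n)^2=\E\|p_{n,t}\|^2/K$. By Minkowski's inequality, $\E\,m_n(i)^2$ and $\E\,m_n(i-s_n)^2$ are each at most $(2/K)(1-2^{-1/2})^{-2}\le24/K$. Thus $\E X_n(i)\le50/K$.

\emph{Concentration.} We have $0\le X_n(i)\le3H^2$, and $X_n(i)$ depends only on $s_{n-H},\dots,s_n$. Terms whose indices agree modulo $H+1$ are therefore independent. Let $B=3H^2(H+1)$. Apply H\"older's inequality over the $H+1$ residue classes, and then $e^x\le1+2x$ on $[0,1]$ to each term. This gives
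\[
\E\exp\Big(\frac1B\sum_nX_n(i)\Big)\le\exp\Big(\frac2B\sum_n\E X_n(i)\Big)\le\exp\Big(\frac{100\,T}{KB}\Big).
\]
By Markov's inequality, $\sum_nX_n(i)>101\,T/K$ has probability at most $e^{-T/(KB)}$, which is at most $1/(2K)$ for $T\ge T_0$. A union bound over the $K-1$ values of $i-j$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:risk}}

\emph{Privacy.} In case (a), $\mu\beta\le1$ and Theorem~\ref{thm:peer} applies. In case (b), Theorem~\ref{thm:small} gives $\delta_T^\star(\varepsilon)\to\delta_{\gamma/\sqrt{202}}(\varepsilon)<\delta_\gamma(\varepsilon)$.

For the risk, let $\bar J=\frac1K\sum_kJ_k$ and $\Xi=\max_{k,n}\E\|w_{k,n}-\bar w_n\|$. The schedule is independent of the data and the noise, so the next two steps may be carried out conditionally on it.

\emph{Generalization.} This is the on-average stability argument of \cite{lei,lebars,hcs}. Let $F_k^{(ij)}$ be the output, with the same noise, when $x_{j,i}$ is replaced by an independent copy. By Lemma~\ref{lem:nonexp}, the two models of agent $k$ at time $n$ differ by at most $\mu\Delta\sum_{t=1}^n(A_n^\top\cdots A_t^\top e_j)_k$. The sum of this bound over $j$ is $\mu\Delta n$. Exchanging each sample with its copy gives
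\[
\E[R(F_k)-\bar J(F_k)]=\frac1{KN}\sum_{j,i}\E\big[Q(F_k^{(ij)};x_{j,i})-Q(F_k;x_{j,i})\big]\le\frac{2L^2\mu T}{KN}.
\]

\emph{Optimization.} The network average obeys $\bar w_n=\bar w_{n-1}-\frac\mu K\sum_k(\nabla J_k(w_{k,n-1})+\xi_{k,n})$. Its increment has second moment at most $\mu^2(L^2+\sigma^2M/K)$. Convexity and the Lipschitz property give
\[
\langle\nabla J_k(w_{k,n}),\bar w_n-w^\star\rangle\ge J_k(\bar w_n)-J_k(w^\star)-2L\|w_{k,n}-\bar w_n\|.
\]
Expand $\E\|\bar w_n-w^\star\|^2$ and telescope. Replace $\bar w_n$ by $w_{k,n}$ at a further cost $L\Xi$, and use Jensen's inequality and $\E\bar J(w^\star)=R(w^\star)$. With the generalization bound, this yields
\begin{equation}\label{eq:total}
\E R(F_k)-R(w^\star)\le\frac{D^2}{2\mu T}+\frac\mu2\Big(L^2+\frac{\sigma^2M}K\Big)+\frac{2L^2\mu T}{KN}+3L\Xi.
\end{equation}
By \eqref{eq:tuning}, $\sigma^2M\le808\,TKL^2r^2$. For $T\ge K/r^2$, the first three terms of \eqref{eq:total} are $O(LDr)$, and
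\begin{equation}\label{eq:kappa}
\kappa\triangleq\mu(2L+\sigma\sqrt M)\le\frac{2D}{rT}+D\sqrt{\frac{808K}T}\le31Dr.
\end{equation}
It remains to show that $\Xi=O(Dr)$.

\emph{Disagreement in case (a).} First let the shifts be unconditioned, and put $\theta_n=\max_k(\E\|w_{k,n}-\bar w_n\|^2)^{1/2}$. By Minkowski's inequality, $(\E\|\phi_{k,n}-\bar w_n\|^2)^{1/2}\le\theta_{n-1}+\kappa$ for all $k$. In the decomposition
\[
w_{k,n}-\bar w_n=\tfrac12(\phi_{k,n}-\bar w_n)+\tfrac12(\phi_{k-s_n,n}-\bar w_n),
\]
the second term has mean zero given $\phi_n$, because $s_n$ is uniform and independent of $\phi_n$. Hence $\theta_n\le(\theta_{n-1}+\kappa)/\sqrt2$, and $\theta_n\le(1+\sqrt2)\kappa$ for all $n$. Conditioning on admissibility at most doubles second moments, so $\Xi\le4\kappa$.

\emph{Disagreement in case (b).} Taking expectations in \eqref{eq:consensus} gives $\Xi\le\sqrt K\kappa/(1-\rho)$. By \eqref{eq:kappa}, this tends to zero as $T\to\infty$.\qed

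\end{document}
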